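# Collusion by Mean-Based Pricing Algorithms: How High and for How Long

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartline, Wang, and Zhang (2025) show that requiring vanishing best-in-hindsight regret does not exclude supra-competitive pricing. In their example, one seller steers a mean-based learner, and both earn about 2.4% more than in any correlated equilibrium. We ask how large the gain can be when *both* sellers must be mean-based and have vanishing regret. We study stationary duopolies with unit-demand buyers, zero costs, and prices $1,\dots,k$.

We construct a market in which two such algorithms each earn a constant fraction of the monopoly profit, while every correlated equilibrium earns an $O(\log k/k)$ fraction. The resulting factor $\Omega(k/\log k)$ is optimal up to the logarithm. The algorithms are designed for this market, know the horizon $T$, and observe each other's prices.

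We also bound how long such gains can last. In every market of the above kind, for any two mean-based sellers, and with probability tending to one as $T\to\infty$, the average profit up to some round in $[k^{-2k}T,T]$ is within a factor $O(\log k)$ of the worst correlated equilibrium. Examples show that the factor $\log k$ is tight and that the logarithmic length of this window is tight up to polylogarithmic factors.

## 1 Introduction

A per se rule against algorithmic collusion names a property and prohibits the pricing algorithms that lack it. Hartline, Long, and Zhang (2024) propose vanishing calibrated regret. If every seller has this property, then empirical play approaches the correlated equilibria (Foster and Vohra, 1997), which serve as the competitive benchmark. However, widely used algorithms such as exponential weights guarantee only vanishing best-in-hindsight regret.

Hartline, Wang, and Zhang (2025, Section 5) argue that this weaker guarantee is insufficient, even without side information. Their example has a *mean-based* learner, who almost always posts a price with nearly the best record so far. Her rival manipulates her, and both beat every correlated equilibrium while having vanishing best-in-hindsight regret.

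The example leaves the regulator an apparent remedy. The gain is small, and the manipulator spends a constant fraction of the rounds on a price whose record is poor. So the regulator could require *every* seller to be mean-based as well as no-regret. This rule permits exponential weights and prohibits the manipulator. It is also known to give competitive prices under all-or-nothing, linear, and logit demand (Bichler et al., 2024; Nisan and Zerah, 2026). This paper studies what the rule guarantees for general buyer valuations.

### 1.1 Our Contributions

All results concern two sellers with zero costs, a fixed population of unit-demand buyers, and the price set $\{1,\dots,k\}$.

#### 1.1.1 How High

We construct a market and two compliant algorithms that each earn a constant fraction of the monopoly profit, which is $\Omega(k/\log k)$ times the profit of the best correlated equilibrium (Theorem 3.1). No outcome of any market exceeds even the worst correlated equilibrium by more than a factor $k$.

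The algorithms barely use the tolerance in the definition of mean-based. Against each other, they always post a price whose cumulative utility is within a constant of the best, independently of the horizon. They collude through the way they break ties.

#### 1.1.2 For How Long

In every market, the running average profit of two mean-based sellers comes within a factor $O(\log k)$ of the worst correlated equilibrium at some round in $[k^{-2k}T,T]$, with probability tending to one (Theorem 4.1). No assumption on the distribution of values is needed.

Neither quantity can be improved much. A factor $\Omega(\log k)$ can be kept forever (Proposition 4.3). A factor $\Omega(\log^2k)$ can be kept throughout $[2^{-\Omega(k/\log^2k)}T,T]$, by another choice of parameters in Theorem 3.1.

### 1.2 Related Work

**Collusion with no regret.** Nadav and Piliouras (2010), Maiti et al. (2026), and Nisan and Zerah (2026) obtain high prices from coarse correlated equilibria. In particular, Maiti et al. obtain a constant fraction of the monopoly profit in Bertrand duopolies. These constructions do not require the sellers to be mean-based. We use the standard device of following a script and reverting to a no-regret algorithm after a deviation. Our difficulty lies in finding a script that is mean-based in every round.

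**Mean-based sellers.** The class is due to Braverman et al. (2018). Deng et al. (2019) treat the manipulation of one such learner as a continuous-time control problem, a viewpoint we use for two learners. Arunachaleswaran et al. (2024), Bichler et al. (2024), and Nisan and Zerah (2026) prove competitive outcomes for particular demand models. The latter two also show that dominated actions are eliminated iteratively in general games. Our upper bound uses the same idea of eliminating the highest price. Its new ingredient is a profit bound that holds even when high prices cannot be eliminated.

**Cycles of learning dynamics.** Fictitious play can outperform Nash equilibrium (Ostrovski and van Strien, 2014), and the replicator dynamics can avoid all correlated equilibria (Viossat, 2007). Learning can also be unstable in models of price dispersion (Hopkins and Seymour, 2002; Benaïm et al., 2009). Daskalakis and Pan (2014) use adversarial tie-breaking to slow fictitious play in zero-sum games. We use it to restart a price war before prices become competitive.

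### 1.3 Limitations

Our examples describe what a rule fails to exclude. They rely on exact ties and coordinated algorithms, and we do not claim that off-the-shelf algorithms find these outcomes. The constant fraction in Theorem 3.1 is small, and we have not optimized it. The upper bound is proved only for two sellers on a uniform grid.

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$ for $k\ge2$, and $H_k=\sum_{j\le k}1/j$. A buyer has values $(v_1,v_2)\in\mathbb R_{\ge0}^2$. When seller 1 posts $p\in[k]$ and seller 2 posts $q\in[k]$, the buyer takes the best of $v_1-p$, $v_2-q$, and $0$. Each buyer breaks ties by a fixed order of these three options.

A *market* is a finite measure on buyers. Normalizing its mass to one only rescales all utilities. Let $x_i(p,q)$ be the mass that buys from seller $i$. The utilities are $u_1=p\,x_1$ and $u_2=q\,x_2$, and the *monopoly profit* is $\max_{p,q}(u_1+u_2)$. A *correlated equilibrium* is a distribution of $(p,q)$ under which no seller gains by applying a map $[k]\to[k]$ to her own price.

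The game is repeated for $T$ rounds. The *score* $\sigma_i^t(j)$ is the total utility seller $i$ would have earned by posting $j$ against her rival's first $t$ prices. Let $U_i(t)=\max_j\sigma_i^t(j)$. Price $j$ *trails* by $U_i(t)-\sigma_i^t(j)$, and it is a *leader* if it trails by zero. Let $V_i(t)$ be seller $i$'s average profit in the first $t$ rounds. Her best-in-hindsight regret is $U_i(T)/T-V_i(T)$.

**Definition 2.1** (Braverman et al., 2018). An algorithm is *$\gamma$-mean-based* if, in every round, each price that trails by more than $\gamma T$ is posted with probability at most $\gamma$. We always take $\gamma\to0$ as $T\to\infty$, with the market fixed.

Define the *guaranteed profit*
$$G=\max_pu_1(p,1)+\max_qu_2(1,q).$$
A seller's demand is nondecreasing in her rival's price, so every correlated equilibrium has total profit at least $G$. Anyone who buys at $(p,q)$ also buys at $(1,1)$. Hence
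$$x_1+x_2\le G\qquad\text{and}\qquad u_1+u_2\le kG. \tag{2.1}$$
This is the factor $k$ mentioned in the introduction.

A *script* is a sequence of $T$ price pairs. It is *$K$-compliant* if every posted price trails by at most $K$, and $tV_i(t)\ge U_i(t)-K$ for all $i$ and $t$.

**Lemma 2.2.** *Fix a market and $K$. For large $T$, every $K$-compliant script is the play of two algorithms that observe each other's past prices and that, against any rival, are $T^{-1/4}$-mean-based and have expected regret at most $K'/\sqrt T$. Here $K'$ depends only on $K$ and the market.*

All proofs are in Appendix A. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Mean-Based Sellers Can Earn a Constant Fraction of the Monopoly Profit

**Theorem 3.1.** *There are constants $c,C>0$ such that, for all integers $k,m$ with $C\log k\le m\le k/(C\log k)$, some market with prices $[k]$ has the following properties.*

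1. *(competitive benchmark) The monopoly profit lies in $[m,m+10]$, and every correlated equilibrium has total profit at most $12$.*
2. *(compliant and supra-competitive) There is a $K$ such that, for every large $T$, some $K$-compliant script satisfies*
$$V_1(t),\,V_2(t)\ge cm\qquad\text{for all }t\in[2^{-k/(2m)}T,\;T].$$

By Lemma 2.2, this is a manipulation in the sense of Hartline, Wang, and Zhang for the property "mean-based with vanishing best-in-hindsight regret." The largest allowed $m$ gives the factor $\Omega(k/\log k)$.

The script is a sequence of price wars in which the sellers take turns undercutting each other. Normally the scores of high prices fall behind during a war, so mean-based sellers cannot return to them. However, the seller who is currently undercut loses nothing by posting a very high price some of the time. Doing so keeps her *rival's* high prices tied for the lead. The sellers can then stop the war early and restart it from the top.

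### 3.1 The Market

Set
$$n=\lceil9\log_2k\rceil,\qquad P=m+n,\qquad z=\lfloor m/5000\rfloor,\qquad \eta=k^{-3},\qquad\delta=k^{-6}.$$
For large $C$, the numbers $z$, $m$, and $k$ are large and $P\le3m/2$. Define the concave revenue curve
$$R_j=\begin{cases}j&j\le m,\\ m+1-2^{m-j}&m<j\le P,\\ R_P&j>P.\end{cases}$$
Write $M=R_P$. Let $\varepsilon_1(1)=\varepsilon_2(1)=0$, and for $j\ge2$ let
$$\varepsilon_1(j)=\eta\,(1-R_j/R_{P-1})^+,\qquad \varepsilon_2(j)=k^{-2}+\eta\,(1-R_j/M).$$
Let $\ell_i(j)=4/j$, except that $\ell_2(1)=3-k^{-2}$ and $\ell_2(z)=(4-\delta)/z$. For each $j\in[k]$, the market contains the following buyers, where terms with index $k+1$ are zero.

- *Shoppers* of mass $R_j/j-R_{j+1}/(j+1)$ have values $(j+\frac14,j+\frac12)$.
- *Regulars of seller $i$* of mass $\ell_i(j)-\ell_i(j+1)$ value her good at $j+\frac14$. A mass $\varepsilon_i(j)/j$ of them value the other good at $\frac32$, and the rest value it at $0$.

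All masses are nonnegative. Indeed, $R_j/j$ is nonincreasing, and for $j\ge2$ we have $\varepsilon_i(j)\le2k^{-2}$ and $\ell_i(j)-\ell_i(j+1)\ge3/(j(j+1))$. With $E_i(p)=\sum_{j\le p}\varepsilon_i(j)/j$, the utilities are
$$\begin{aligned}
u_1(p,q)&=4+R_p\mathbf 1[p<q]-\varepsilon_1(p)\mathbf 1[q=1]+E_2(q)\mathbf 1[p=1],\\
u_2(p,q)&=4+R_q\mathbf 1[q\le p]-\varepsilon_2(q)\mathbf 1[p=1]-\delta\mathbf 1[q=z]\qquad(q\ge2),\\
u_2(p,1)&=4-k^{-2}+E_1(p).
\end{aligned}\tag{3.1}$$
Note that $E_1\le k^{-2}$ and $E_2\le1$. At prices above 1, this is a Bertrand game with ties going to seller 2, plus a constant, with a small dent at seller 2's price $z$.

**Lemma 3.2.** *This market satisfies part 1 of Theorem 3.1.*

### 3.2 The Script

We describe the script in continuous time, where a seller may alternate between two prices with given frequencies. It is scaled and rounded at the end. We drop the time superscript from scores.

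**Opening.** Both sellers post price 1 during $[0,1]$. By (3.1), this price is a leader throughout. After subtracting a price-independent nonnegative quantity for each seller, the scores at time 1 are $\sigma_i(1)=\eta$ and
$$\sigma_1(j)=\eta\min\{1,R_j/R_{P-1}\},\qquad\sigma_2(j)=\eta R_j/M-\delta\mathbf 1[j=z]\qquad(j\ge2).$$
From then on nobody posts price 1, and we subtract 4 per unit of time from all scores. Thus $\sigma_1(1)$ grows at rate at most 2, and $\sigma_2(1)$ does not grow.

**Notation.** Let $W_i=\sigma_i(P)$. For $2\le j\le P$, define $X_j$ and $Y_j$ by
$$\sigma_1(j)=R_jX_j,\qquad\sigma_2(j)=R_jY_j-\delta t\,\mathbf 1[j=z].$$
Then $X_j$ accumulates the time seller 2 spends above $j$, and $Y_j$ accumulates the time seller 1 spends at or above $j$. Put
$$a_j=Y_j-Y_{j+1},\qquad b_j=X_{j-1}-X_j,\qquad\Delta_j=\frac1{R_{j-1}}-\frac1{R_j}.$$
So $a_j$ and $b_j$ accumulate the time that sellers 1 and 2 spend at $j$. After the opening they are all zero, except that $b_P=\eta\Delta_P$.

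**High prices.** In each phase, at most one seller posts a price above $P$. She uses the highest price not used in an earlier phase, which we denote by $\top$. Seller 1 never posts $P$. Since $R$ is constant from $P$ on, the score of $\top$ equals $W_i$ while seller $i$ uses it. No price above $P$ ever has a score greater than $W_i$.

**A pass.** A pass is a descent followed by a reset. The *descent* consists of steps $j=P-1,P-2,\dots,z$, each with two phases.

| Phase | Seller 1 posts | Seller 2 posts | Ends when |
|---|---|---|---|
| $A_j$ | $j$ | $\top$ with frequency $R_j/M$, otherwise $j+1$ | $\sigma_2(j)=W_2$ |
| $B_j$ | $\top$ with frequency $R_j/M$, otherwise $j$ | $j$ | $\sigma_1(j-1)=W_1$ |

The one exception is $B_z$, where the frequency is $(z-1.1\delta)/M$.

Let $\lambda$ be one tenth of the length of $B_z$. In the *reset*, seller 1 posts $z-1$ throughout. Seller 2 posts $z$ for time $\lambda$, then $P$ for time $\nu$, and then $\top$ for time $\mu$, where
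$$M\mu=(z-1)(\lambda+\nu+\mu),\qquad b_P+\nu=(W_1+M\mu)\Delta_P. \tag{3.2}$$
Here $b_P$ and $W_1$ are taken at the start of the reset. These equations make $\sigma_1(z-1)=\sigma_1(P-1)=W_1$ at its end.

The dent makes seller 2's price $z$ fall slightly behind during the reset. The increments of $R$ near $P$ are tiny, so the first phases of the next descent are too short for that price to catch up. The following invariant records what the next pass needs.

**Definition 3.3.** Let $W=\min\{W_1,W_2\}$ and $w_j=W\sqrt{M/R_{j+1}}$. The state at time $t$ is *ready* if the following hold.

- **(R1)** $\sigma_i(j)\le W_i$ for all $i,j$. Also $\sigma_1(P-1)=W_1$ and $\frac12\le W_1/W_2\le2$.
- **(R2)** For $z\le j<P$, we have $a_j\le w_j\Delta_{j+1}/10$ and $b_j\le w_j\Delta_j/10$. Also $a_{z-1}\le W\Delta_z/4$, $a_j=0$ for $j<z-1$, and $b_j=0$ for $j<z$.
- **(R3)** $\sigma_2(j)\le W_2-2MW\Delta_P$ for $2\le j\le m/2$.
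- **(R4)** $W\ge\eta$ and $t\le1+(W_1+W_2)/(z-1)$.

The state after the opening is ready.

**Lemma 3.4.** *Start from a ready state with at least $2P$ unused prices above $P$. Then the pass is well defined, every posted price is a leader, and $t\le1+O(\min\{W_1,W_2\}/m)$ throughout. The pass uses at most $2P$ prices above $P$ and ends in a ready state in which $W$ is at least $70$ times as large.*

After $O(\log k)$ passes, the profit from the price wars therefore outweighs the opening. Each pass uses $O(m)$ high prices, which explains the condition $m\le k/(C\log k)$.

## 4 Mean-Based Sellers Cannot Keep High Profits Indefinitely

The script above eventually runs out of high prices. The next theorem shows that a similar limit applies in every market.

**Theorem 4.1.** *Fix any market with prices $[k]$, and let both sellers be $\gamma$-mean-based. With probability tending to one as $T\to\infty$, there is a round $t\in[k^{-2k}T,T]$ at which*
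$$\min_iU_i(t)/t\le91\,G\qquad\text{and}\qquad V_1(t)+V_2(t)\le185\,H_k\,G.$$

The proof examines the highest prices still in use. Buyers with a strong preference for one good contribute only $O(G)$ at those prices. The remaining buyers are divided between the sellers, and the seller with the smaller share could double it by a moderate price cut. In the next lemma, $u_i(j,\pi)$ is seller $i$'s utility from price $j$, integrated against a measure $\pi$ on her rival's prices.

**Lemma 4.2.** *For every market and all $P_1,P_2\in[k]$, there is a seller $i$ such that every measure $\pi$ on $[P_{3-i}]$ of mass at most one satisfies*
$$u_i(P_i,\pi)\le85\,G+4\Big(\max_{j\in[k]}u_i(j,\pi)-u_i(P_i,\pi)\Big).$$

The factor $H_k$ in Theorem 4.1 appears because correlated prices can earn more than any fixed price. It cannot be removed, as we show using the market of Varian (1980) and Narasimhan (1988).

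**Proposition 4.3.** *For every large $k$, there is a market with prices $[k]$ in which every correlated equilibrium has total profit at most $3$, while a periodic script gives each seller long-run average profit at least $(H_k-1)/20$. The script is $K$-compliant for one $K$ and all horizons.*

## 5 Conclusion

Requiring both sellers to be mean-based does not repair best-in-hindsight regret as a definition of non-collusion. At a known horizon, the worst permitted outcome is within a logarithmic factor of the worst possible one. The requirement does force the average profit to come within $O(\log k)$ of the competitive level, but the wait can be nearly exponential in $k$. Both findings support the use of calibrated regret, which excludes our examples when costs are known.

Open questions include closing the gap between $k/\log k$ and $k$, finding the exact trade-off between the height and the duration of profits, and extending Theorem 4.1 to more sellers.

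## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 2.2

Each seller follows the script until her rival departs from it, say in round $s$. From then on she posts $j$ with probability proportional to $e^{\theta\sigma_i^t(j)}$, where $\theta=T^{-1/2}$ and the scores cover the whole history.

On the script, posted prices trail by at most $K\le T^{3/4}$. Afterwards, a price trailing by more than $T^{3/4}$ has probability at most $e^{-T^{1/4}}$. So the algorithm is $T^{-1/4}$-mean-based.

Let $B$ bound the utilities. Her utility through round $s$ is at least $U_i(s)-K-B$. The potential $\theta^{-1}\ln\sum_je^{\theta\sigma_i^t(j)}$ lies between $U_i(t)$ and $U_i(t)+\theta^{-1}\ln k$. If $\theta B\le1$, it grows in each later round by at most her expected utility plus $\theta B^2$. Her expected total regret is therefore at most $K+B+(\ln k+B^2)\sqrt T$. ∎

### A.2 Proof of Lemma 3.2

The bounds on the monopoly profit follow from (3.1). For the equilibria, we use deviations that cap a seller's price, following Bergemann et al. (2021).

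Fix $(p,q)$ and let $s=\min\{p,q\}$. For a cap $y\in\{2,\dots,m\}$, let each seller unilaterally replace any price above $y$ by $y$, and add their two changes in revenue from shoppers. If $s\le y$, a seller who changes her price had no shoppers, so the sum is nonnegative. If $s>y$, the sum is $2y-R_s$. Moreover,
$$\sum_{y=2}^m\mathbf 1[s>y]\,(2y-R_s)\ge R_s-2. \tag{A.1}$$
Indeed, the left side is $(s-2)^+$ when $s\le m$, and it is $(m-1)(m+2-R_s)\ge m-1$ when $s>m$.

Each of these fewer than $2m$ deviations changes the revenue from regulars by at most $2k^{-2}$. None is profitable in a correlated equilibrium, so $\mathbb E[R_s]\le2+4mk^{-2}\le3$. Regulars contribute at most $9$ in total. ∎

### A.3 Proof of Lemma 3.4

In this proof, $W$ and $w_j$ refer to the start of the pass, and $W'$ and $w'_j$ refer to its end. The symbols $W_1,W_2$ denote current values. From the definition of $R$,
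$$1\le\Delta_j/\Delta_{j+1}\le2.1\quad(z\le j<P),\qquad\Delta_z=\frac1{z(z-1)},\qquad\Delta_P\le\frac{k^{-9}}{m^2}.$$
The pass uses $2(P-z)+1\le2P$ high prices.

The frequencies and stopping rules give the following identities directly.

- Throughout step $j$, we have $\sigma_1(j)=W_1$.
- During $A_j$, we have $\sigma_2(j+1)=W_2$. Here $W_2$ is constant and $W_1$ grows at rate $R_j$.
- During $B_j$ with $j>z$, we have $\sigma_2(j)=W_2$. Here $W_1$ is constant and $W_2$ grows at rate $R_j$.
- During $B_z$, $W_1$ is constant, $W_2$ grows at rate $z-1.1\delta$, and $\sigma_2(z)-W_2$ rises from $0$ to $\delta\lambda$.

So $W_1+W_2$ grows at rate at least $z-1$, which preserves (R4) during the descent. Whenever $W_1/W_2$ is bounded above and below by constants, (R4) implies
$$\delta t=O\big(k^{-3}\min\{W_1,W_2\}\big). \tag{A.2}$$

**Part 1: Phase lengths and growth.** Let $y_j$ be the value of $\min\{W_1,W_2\}$ at the start of step $j$. We show by induction that $y_j\ge w_j$ and that $W_1/W_2\in[\frac12,2]$ at that time. Both hold for $j=P-1$.

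Phase $A_j$ ends when $a_j=W_2\Delta_{j+1}+\mathbf 1[j=z]\,\delta t/z$. Phase $B_j$ ends when $b_j=W_1\Delta_j$. At the start of its phase, each of $a_j$ and $b_j$ still has its value from the start of the pass. By (R2) and (A.2), the phase lengths satisfy
$$0.9\,W_2\Delta_{j+1}\le|A_j|\le1.01\,W_2\Delta_{j+1},\qquad0.9\,W_1\Delta_j\le|B_j|\le W_1\Delta_j. \tag{A.3}$$

Put $x=R_j\Delta_{j+1}=1-R_j/R_{j+1}$, so $x\le1/z$. By (A.3), step $j$ increases each $W_i$ by between $0.8xW_{3-i}$ and $2.2xW_{3-i}$, with values taken at the start of the step. The new value of $2W_1-W_2$ is at least
$$2W_1-W_2+1.6xW_2-2.2xW_1\ge(1-1.6x)(2W_1-W_2)\ge0.$$
The same holds with the sellers exchanged. The minimum of $W_1,W_2$ grows by a factor of at least $1+0.8x\ge\sqrt{R_{j+1}/R_j}$. This completes the induction.

At the end of the descent we therefore have
$$\min\{W_1,W_2\}\ge y_j\sqrt{R_{j+1}/z}\qquad(z\le j<P). \tag{A.4}$$
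Taking $j=P-1$ shows that this minimum is at least $W\sqrt{M/z}\ge70W$. Also, by (A.3), each phase of the descent is at most five times as long as the preceding one.

**Part 2: The reset is well defined.** At the start of the pass, (R1) gives $b_P\le2W\Delta_P$. Only $A_{P-1}$ adds to $b_P$ during the descent. So the reset starts with $b_P\le5W\Delta_P<W_1\Delta_P$.

Since $M\Delta_P\le k^{-9}$, the system (3.2) has a unique solution, and it is positive. We have $\lambda=\Theta(W_1/m^2)$ and $\mu\ge(z-1)\lambda/M$, while $\nu\le(W_1+M\mu)\Delta_P$. It follows that
$$\mu=\Omega(W_1/m^2),\qquad\nu\le\mu\le\lambda/1000. \tag{A.5}$$

The reset leaves $W_2$ unchanged and increases $W_1$ by $z-1$ times its length. This restores (R4). The combined increase of $W_1$ in step $z$ and the reset is at most $1.3xW_2$, where $x=1/(z+1)$. So the calculation of Part 1 gives $W_1/W_2\in[\frac12,2]$ after the reset too.

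Within one step or the reset, each $W_i$ changes by a factor $1+O(1/m)$. Hence the time bound in the lemma and (A.2) hold throughout the pass.

**Part 3: (R2) is restored.** After $A_j$, only $B_j$ adds to $a_j$. After $B_j$, only the next phase adds to $b_j$. By (A.3), at the end of the pass,
$$a_j\le7y_j\Delta_{j+1},\qquad b_j\le7y_j\Delta_j\qquad(z\le j<P).$$
By (A.4), $w'_j\ge y_j\sqrt{M/z}\ge70y_j$, which gives the required bounds.

Only the reset adds to $a_{z-1}$. During and after it,
$$a_{z-1}\le W\Delta_z/4+1.01\lambda\le\min\{W_1,W_2\}\,\Delta_z/4,$$
because $\lambda\le\min\{W_1,W_2\}\Delta_z/5$ and $W\le\min\{W_1,W_2\}/70$. Seller 1 never posts below $z-1$, and seller 2 never posts below $z$.

**Part 4: Posted prices are leaders during the descent.** Consider a moment in step $j$. We show that $\sigma_i(h)\le W_i$ for every price $h$, except for seller 2's posted price $z$ during $B_z$. By the identities above, this suffices. Prices $h\ge P$ and seller 2's price 1 need no further argument, and $h=j$ is covered by the identities and stopping rules.

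*(a) Prices $j<h<P$.* When seller $i$ last posted $h$, its score was $W_i$. Since then it has gained only when her rival posted $\top$. It then gained at rate $R_h$, while $W_i$ gained at rate $M\ge R_h$.

*(b) Prices $h<j$ with $R_h\ge R_{j+1}/100$, where $h\ge z$ in the case of seller 2.* For $\max\{h,z\}\le l<j$, we have $w_l/10\le w_j\le\min\{W_1,W_2\}$. So (R2) gives $a_l\le W_2\Delta_{l+1}$ and $b_l\le W_1\Delta_l$. Also $b_l=0$ for $l<z$, and $b_j\le W_1\Delta_j$ by the stopping rule. Telescoping gives
$$X_h\le\frac{W_1}{R_j}+W_1\sum_{l=h+1}^j\Delta_l=\frac{W_1}{R_h},\qquad Y_h\le\frac{W_2}{R_j}+W_2\sum_{l=h}^{j-1}\Delta_{l+1}=\frac{W_2}{R_h}.$$

*(c) Prices with $R_h<R_{j+1}/100$.* These include price 1, and their scores grow at rate at most $R_{j+1}/100$. By Part 1, the $A$-phases occupy at least one sixth of the pass so far. In them, $W_1$ grew at rate at least $R_j$. So $W_1$ has gained at least as much as $\sigma_1(h)$.

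For seller 2, the first phase $A_{P-1}$ adds at most $2MW\Delta_P$ to $\sigma_2(h)$, which (R3) allows. The $B$-phases occupy at least one sixth of the remaining time so far. In them, $W_2$ grew at rate at least $R_j-1$. So $\sigma_2(h)\le W_2$.

*(d) Seller 2's prices $2\le h<z$.* We have shown that $\sigma_2(z)\le W_2+\delta t$, so $zY_z\le W_2+2\delta t$. Using $a_{z-1}\le W_2\Delta_z/4$ and (A.2),
$$\sigma_2(h)\le(z-1)(Y_z+a_{z-1})\le\frac{z-1}zW_2+2\delta t+\frac{W_2}{4z}\le W_2-\frac{W_2}{2z}. \tag{A.6}$$

**Part 5: Posted prices are leaders during the reset.** Consider seller 2 first. None of her prices $h\ge z$ gains, and (A.6) remains valid by Part 3. During the first $\lambda$ units of time, $\sigma_2(z)$ falls from $W_2+\delta\lambda$ to $W_2$, so $z$ is a leader. After that, $P$ and $\top$ are leaders.

For seller 1, price $z-1$ is a leader at the start, and lower prices gain more slowly. Prices $h\ge P$ gain only in the last phase, and by (3.2) they do not pass $z-1$. Prices $z\le h<P$ gain nothing in the first phase and gain faster than $z-1$ afterwards. So it suffices to check them at the end of the reset, when $\sigma_1(z-1)=\sigma_1(P-1)=W_1$.

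- If $h\le m/2$, its total gain is $h(\nu+\mu)\le M\mu$, and $M\mu$ is the gain of price $z-1$.
- If $h>m/2$, Part 3 gives $b_l\le w'_l\Delta_l/10\le W_1\Delta_l$ for $h<l<P$. Telescoping from $P-1$ as in (b) gives $\sigma_1(h)\le W_1$.

This also restores (R1).

**Part 6: (R3) is restored.** Seller 2's prices $2\le h<z$ trail by $\Omega(W'/m)$, by (A.6). Her prices $z<h\le m/2$ gained at most half as much as $W_2$ during $B_z$ and nothing afterwards. So they also trail by $\Omega(W'/m)$. Price $z$ trails by $\delta(\nu+\mu)=\Omega(k^{-6}W'/m^2)$, by (A.5). All these amounts exceed $2MW'\Delta_P=O(k^{-9}W'/m)$. ∎

### A.4 Proof of Theorem 3.1

Part 1 is Lemma 3.2. For part 2, run the opening and then $N=\lceil k/(4m)\rceil$ passes. For large $C$ we have $2PN\le k-P$, so there are enough high prices.

By Lemma 3.4, every posted price is a leader. In each phase, one of the sellers posts a single price. Hence each seller's realized utility grows at the same rate as the scores of her posted prices. Her realized utility therefore always equals her best score before subtraction, which is at least $W_i$.

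Let $t_r$ be the time at which pass $r$ ends, and let $W^{(r)}\ge70^r\eta$ be the value of $W$ then. Take $r=\lceil N/2\rceil$. Since $k/m\ge C\log k$, we have $W^{(r)}\ge m$. For every $t\ge t_r$, Lemma 3.4 now gives $t=O(\min\{W_1,W_2\}/m)$. So both average profits are $\Omega(m)$ on $[t_r,t_N]$.

Each $W_i$ grows at rate at most $M$, so $t_N\ge(W^{(N)}-\eta)/M$. Together with $t_r=O(W^{(r)}/m)$, this gives
$$t_N/t_r=\Omega(70^{N-r}),$$
which is at least $2^{k/(2m)}$ for large $C$.

Finally, scale time by $T/t_N$ and round the phase boundaries to integers. Within each phase, interleave its price pairs so that every prefix count is within one of its target. The number of phases does not depend on $T$. So all scores and realized utilities differ from their continuous values by at most a constant depending only on the market. The script is therefore $K$-compliant for a fixed $K$, and the profit bound holds for large $T$. ∎

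### A.5 Proof of Lemma 4.2

For $d\in[k]$, a buyer with $v_1-v_2>d$ buys from seller 1 at prices $(d,1)$, and symmetrically for seller 2. Hence
$$\text{the mass of buyers with }|v_1-v_2|>d\text{ is at most }G/d. \tag{A.7}$$

Let $\bar P=\max\{P_1,P_2\}$. If $\bar P\le8$, the lemma follows from (2.1). Otherwise put $d=\lfloor\bar P/9\rfloor$, so that $9d\le\bar P\le17d$. Call a buyer *close* if $|v_1-v_2|\le d$. By (A.7), the other buyers contribute at most $17G$ to a seller whose price is at most $\bar P$.

If $P_1>P_2+d$, then seller 1 sells to no close buyer at price $P_1$ against any $q\le P_2$, and we take $i=1$. The case $P_2>P_1+d$ is symmetric.

Now suppose $|P_1-P_2|\le d$, so that $P_1,P_2\ge8d$. Let $D_i$ be the mass of close buyers who buy from seller $i$ at $(P_1,P_2)$. By symmetry assume $D_1\le D_2$, and take $i=1$. Let $\alpha=\pi\{q:q\ge P_1-d\}$. At price $P_1$, seller 1 sells to close buyers only when $q\ge P_1-d$, and then to a mass of at most $D_1$. Thus
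$$u_1(P_1,\pi)\le17G+\alpha P_1D_1.$$

Consider the price $p=P_1-2d-1\ge\frac58P_1$. Every buyer counted in $D_1$ or $D_2$ has $v_1\ge P_1-2d>p$. If $q\ge P_1-d$, that buyer also has $v_1-p>v_2-q$. Therefore
$$u_1(p,\pi)\ge\tfrac58P_1\cdot2\alpha D_1\ge\tfrac54\big(u_1(P_1,\pi)-17G\big).$$
Rearranging proves the lemma. ∎

### A.6 Proof of Theorem 4.1

If $G=0$, all utilities vanish, so assume $G>0$. Call a price *eligible* at time $t$ if it trails by at most $\gamma T$. The expected number of rounds in which some seller posts an ineligible price is at most $2k\gamma T$. By Markov's inequality, with probability tending to one there are at most $\sqrt\gamma\,T$ such rounds. Assume this event.

**Finding the round.** Let $t_r=k^{r-2k}T$ for $r=0,\dots,2k$. Let $P_i^r$ be the highest price that is eligible for seller $i$ at some time in $[t_r,T]$. These prices are nonincreasing in $r$, and their sum lies in $[2,2k]$. So for some $r$,
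$$(P_1^r,P_2^r)=(P_1^{r+1},P_2^{r+1})=:(P_1,P_2).$$

Apply Lemma 4.2 to this pair, and by symmetry assume it gives $i=1$. Choose $t\ge t_{r+1}$ at which $P_1$ is eligible. Let $\pi$ be the empirical distribution of seller 2's first $t$ prices, restricted to $[P_2]$.

The omitted rounds number at most $t_r+1+\sqrt\gamma\,T\le(1/k+o(1))t$. By (2.1), they contribute at most $G+o(1)$ to any average score. Since $P_1$ is eligible,
$$\max_ju_1(j,\pi)\le U_1(t)/t\le u_1(P_1,\pi)+G+o(1).$$
Lemma 4.2 then gives $U_1(t)/t\le90G+o(1)$, which is at most $91G$ for large $T$.

**Bounding realized profit.** Let $S(q)=\sum_{j\in[k]}x_1(j,q)$. Since demand is nonincreasing in a seller's own price, $u_1(p,q)\le S(q)$.

For seller 2, take $j\le q-2$. A buyer who buys from her at price $q$ and has $v_2-v_1\le q-j-1$ would buy from seller 1 at $(j,q)$. By (A.7),
$$x_2(p,q)\le x_1(j,q)+\frac{G}{q-j-1}.$$
Summing over $j\le q-2$ and using $x_2\le G$ twice gives $u_2(p,q)\le S(q)+(H_k+2)G$.

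The average of $S$ over the first $t$ rounds is $\sum_j\sigma_1^t(j)/(jt)\le91H_kG$. Hence $V_1(t)+V_2(t)\le185H_kG$. ∎

### A.7 Proof of Proposition 4.3

Let $g=1/(10(k-1))$, so that $\frac1{10}\le gk\le\frac19$ for $k\ge10$. Take a unit mass of buyers with values $(k+\frac14,k+\frac12)$ and a mass $g$ with values $(k+\frac14,0)$. Then
$$u_1(p,q)=p\,(g+\mathbf 1[p<q]),\qquad u_2(p,q)=q\,\mathbf 1[q\le p].$$

**Equilibria.** Fix a correlated equilibrium and let $s=\min\{p,q\}$. Seller 2 could always post $j$, so $j\Pr[p\ge j]\le\mathbb E[u_2]\le\mathbb E[s]$. Apply (A.1) with $m=k$ and $R_j=j$. A cap at $y$ costs seller 1 an amount $g(p-y)^+$ from the second group of buyers. Thus
$$\mathbb E[s]-2\le g\sum_{y\ge2}\mathbb E[(p-y)^+]=g\sum_{j=3}^k(j-2)\Pr[p\ge j]\le\frac{\mathbb E[s]}{10}.$$
The total profit is at most $20/9+gk\le3$.

**The script.** Consider the marginal distributions
$$\Pr[p\ge j]=1/j,\qquad\Pr[q>j]=g\,(k/j-1).$$
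Against them, every price of seller 1 earns $gk$, and every price of seller 2 earns $1$.

We couple them as follows. For each $j\ge2$, divide $\Pr[q=j]=gk/(j(j-1))$ equally between $(j-1,j)$ and $(j,j)$. For $j<k$, this uses at most $2gk/(j(j+1))$ of the available mass $\Pr[p=j]=1/(j(j+1))$. It also uses less than $\Pr[p=k]=1/k$. Pair all the remaining mass of $p$ with $q=1$. Under this coupling, each seller earns at least
$$\sum_{j=2}^k\frac{gk}{2j}\ge\frac{H_k-1}{20}.$$

The probabilities are rational, so some finite list of price pairs has exactly these frequencies. Repeat the list. At the end of each period, all prices of a seller have equal scores. For large $k$, her realized utility is at least this common score. Within a period, scores and realized utilities change by a bounded amount. So the script is $K$-compliant for a $K$ that does not depend on the horizon. ∎
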